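# The Limits of Shape Learning: Existence of Most Specific Fittings in Conjunctive SHACL Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A most specific fitting (MSF) is a SHACL shape that holds at given positive nodes of a data graph, fails at given negative nodes, and implies every other such shape. MSFs have been studied for the fragment $\mathcal{ELI}^*$, with richer SHACL features left open. We show that MSF existence is undecidable for conjunctive SHACL, that is, SHACL without negation and the constructs derived from it. This holds without negative examples or a shape catalogue, and already for $\mathcal{ELI}^*$ with counting over its paths $r^*$. We also classify all extensions of $\mathcal{ELI}^*$ by plain counting, counting over $r^*$, path equality and closedness. Under the well-founded, stable and supported semantics, MSF existence is decidable exactly when at most plain counting and closedness are added. With path equality, one positive example suffices for undecidability. In the undecidable cases, the size of MSFs has no computable bound.

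## 1 Introduction

The Shapes Constraint Language (SHACL) describes the structure that nodes of an RDF graph are expected to have. Shapes are laborious to write by hand, so one would like to learn them from data. In the *fitting* approach, a user marks nodes as positive or negative, and the learner looks for a shape that separates them. Usually many shapes do. The canonical answer is a *most specific fitting* (MSF), which states everything the positive examples have in common. An MSF need not exist, so a terminating learner must also recognise when there is none.

Gortworst, Okulmus, Ortiz and Turhan [11] began the formal study of these problems for SHACL. They allow a recursive catalogue of predefined shapes and take as target language the description logic $\mathcal{ELI}^*$. It has conjunction and existential quantification over possibly inverse roles $R$ and over paths $R^*$. They ask how the target language can be extended towards full SHACL, and name four features: counting over plain roles, counting over paths, path equality and closedness. Such features change which instances have an MSF.

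**Example 1 (Delegation).** Let $r$ record to whom a task is delegated. The only positive example is a clerk who delegates to herself, that is, a node with an $r$-loop. The shapes $\exists r.\top,\ \exists r.\exists r.\top,\dots$ all fit, and no $\mathcal{ELI}^*$ shape implies all of them. The path equality $\mathsf{eq}(r^*,r)$ also fits. It forces an $r$-loop, and hence implies the whole sequence. With path equality, an MSF exists.

Thus a finite shape can force an infinite sequence of requirements to close up. We show that one cannot decide whether this happens. Our results are as follows.

1. MSF existence is undecidable for $\mathcal{ELI}^*$ with counting over paths. It is undecidable for *every* larger language up to conjunctive SHACL, which is the SHACL grammar of [11] with negation removed. The instances have no negative examples and no catalogue. Their number of positive examples is unbounded (Theorem 5).
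2. For $\mathcal{ELI}^*$ with equality over its paths $R$ and $R^*$, the problem is undecidable with one positive example (Theorem 4).
3. For $\mathcal{ELI}^*$ with plain counting and closedness, the problem is decidable, also with recursive catalogues under the three standard semantics (Theorem 3).

These results settle decidability for every combination of the four features over the paths of $\mathcal{ELI}^*$ (Theorem 6). For all these combinations, the existence of an *arbitrary* fitting remains in ExpTime.

For $\mathcal{ELI}$ concepts, MSF existence is ExpTime-complete [6]. Fitting problems and most specific concepts become undecidable under $\mathcal{ELI}$ ontologies [9,12]. We know of no earlier undecidability result for MSF existence that needs no ontology. Fitting with number restrictions has recently been studied in the setting of bounded fitting [10].

It is well known that role-value maps [19], counting over transitive roles [13] and expressive SHACL constraints [17] make reasoning undecidable. Those reductions write their constraints into the input. Our instances consist of data alone, and we must control *all* shapes that the data satisfies. Moreover, counting identifies nodes only through upper bounds, which conjunctive shapes cannot state. Our main idea is to let positive examples impose these bounds: every graph that violates one contains a positive example, and so satisfies all fittings. On the remaining graphs, the fittings build the universal cover of a simplicial complex. This construction closes up when the fundamental group is trivial, and never does when it is infinite.

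Proofs of the auxiliary results in Sections 3–5 are given in the appendix.

## 2 Preliminaries

We follow [11]. A *data graph* $\mathcal G=(V,E,\ell)$ has edges labelled with role names and nodes labelled with sets of class names. Graphs are finite unless stated otherwise. A *role* $R$ is a role name $r$ or its inverse $r^-$. A *path expression* $\pi$ is built from $\mathsf{id}$ and roles by inverse, concatenation, union and star. It defines a non-empty language $L(\pi)$ of words over roles. We write $\pi(v)$ for the set of nodes reached from $v$ along these words. The paths $R$ and $R^*$ are *simple*.

**Definition 1.** *Conjunctive shapes* are given by
$$C\ \to\ \top\mid A\mid \mathsf{test}(c)\mid \mathsf{closed}(Q)\mid \mathsf{eq}(\pi,R)\mid \mathsf{disj}(\pi,R)\mid C\wedge C\mid \exists^{\ge n}\pi.C,$$
where $A$ is a class name, $c$ a node, $Q$ a set of role names and $n\ge1$. This language is denoted $\mathrm{SHACL}^\wedge$. A node $v$ satisfies

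- $A$ if $A\in\ell(v)$, and $\mathsf{test}(c)$ if $v=c$;
- $\mathsf{closed}(Q)$ if all its outgoing edges have role names in $Q$;
- $\mathsf{eq}(\pi,R)$ if $\pi(v)=R(v)$, and $\mathsf{disj}(\pi,R)$ if $\pi(v)\cap R(v)=\emptyset$;
- $\exists^{\ge n}\pi.C$ if at least $n$ nodes of $\pi(v)$ satisfy $C$.

The first six forms in the grammar are *atoms*. We write $\exists$ for $\exists^{\ge1}$, and $v\models C$ for satisfaction. The *depth* of a shape is the nesting depth of its quantifiers. A *$\Sigma$-shape* mentions only class and role names from the signature $\Sigma$. We write $C\subseteq D$ if, in every finite graph, every node satisfying $C$ satisfies $D$.

A *catalogue* $\mathcal C$ is a finite set of possibly recursive declarations $S:=\varphi$, where $\varphi$ may use negation. Shape names $S$ count as class names. The well-founded (WFS) [16], stable (STS) [1] and supported (SUS) [8] semantics each give a set $\mathbb S(\mathcal G,\mathcal C)$ of assignments of node sets to shape names. Under SUS these are all solutions of the declarations. In all three cases the set can be listed in exponential time [11, Thm. 1]. The graph $\mathcal G^\alpha$ is $\mathcal G$ with the assignment $\alpha$ added to its labels.

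*Complexes.* A *complex* is a finite connected simplicial complex $K$ of dimension at most two in which every vertex has at least two neighbours. In the notation $\{v,u\}\in K$ and $\{v,u,w\}\in K$, vertices may coincide. The universal cover $\tilde K$ is connected and locally finite, and it is infinite if $\pi_1(K)$ is. The projection $\tilde K\to K$ maps the simplices containing a vertex bijectively to those containing its image.

We use two known results.

**Theorem 1 (Adian–Rabin [15,18]).** *There is a computable sequence of complexes $K_1,K_2,\dots$ such that each $\pi_1(K_n)$ is trivial or infinite, and $\{n\mid \pi_1(K_n)\text{ is trivial}\}$ is recursively enumerable but undecidable.*

To obtain this form, fix a finitely presented group $\Gamma$ with unsolvable word problem. The Adian–Rabin construction turns a word $w$ into a presentation of a group that is trivial if $w=1$ in $\Gamma$, and contains $\Gamma$ otherwise. One then triangulates the presentation complex.

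*Cost MSO* extends monadic second-order logic (MSO) by atoms $|Y|\le N$, which must occur positively. The *value* of a sentence on a structure is the least $N$ that makes it true, or $\infty$ if there is none.

**Theorem 2 (Colcombet–Löding [7]).** *Given a cost MSO sentence $\varphi$ and an MSO sentence $\psi$, it is decidable whether the value of $\varphi$ is bounded on the finite labelled binary trees that satisfy $\psi$.*

The first-child/next-sibling encoding extends this to unranked trees.

## 3 Fitting Problems for Conjunctive SHACL

**Definition 2 ([11]).** A *fitting instance* is a tuple $\mathcal F=(\mathcal G,\mathcal C,\mathcal P,\mathcal N,\Sigma)$ with sets $\mathcal P,\mathcal N\subseteq V$ of positive and negative examples. We assume that $\mathcal P\ne\emptyset$ and that $\Sigma$ is finite. For a language $\mathcal L$, an *$\mathcal L$ fitting* is a $\Sigma$-shape in $\mathcal L$ that, for some $\alpha\in\mathbb S(\mathcal G,\mathcal C)$, holds in $\mathcal G^\alpha$ at all nodes of $\mathcal P$ and at no node of $\mathcal N$. A fitting $C$ is an *$\mathcal L$ MSF* if $C\subseteq D$ for all $\mathcal L$ fittings $D$.

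If the catalogue is empty, the semantics plays no role.

**Definition 3.** $\mathcal{ELI}^*$ shapes are built from $\top$ and class names by $\wedge$ and by $\exists\pi$ with $\pi$ simple. For $F\subseteq\{\mathsf{cnt},\mathsf{cnt}^*,\mathsf{eq},\mathsf{closed}\}$, the language $\mathcal{ELI}^*(F)$ adds the following.

| Feature | Name | Adds |
|---|---|---|
| $\mathsf{cnt}$ | plain counting | $\exists^{\ge n}R.C$ |
| $\mathsf{cnt}^*$ | counting over paths | $\exists^{\ge n}\pi.C$ for simple $\pi$ |
| $\mathsf{eq}$ | path equality | $\mathsf{eq}(\pi,R)$ for simple $\pi$ |
| $\mathsf{closed}$ | closedness | $\mathsf{closed}(Q)$ |

*Canonical shapes.* Fix $\mathcal L=\mathcal{ELI}^*(F)$, a graph $\mathcal G$ and a signature $\Sigma$. For a non-empty $S\subseteq V$, let $\mathrm{Th}(S)$ be the set of $\Sigma$-shapes in $\mathcal L$ that hold at all nodes of $S$. A *requirement* of $S$ is a triple $(n,\pi,S')$ such that $\exists^{\ge n}\pi$ is available in $\mathcal L$ over $\Sigma$, $S'\subseteq V$, and $|\pi(v)\cap S'|\ge n$ for all $v\in S$. There are finitely many requirements. Let $M^0_S$ be the conjunction of the atoms in $\mathrm{Th}(S)$, and let
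$$M^{i+1}_S=M^0_S\wedge\bigwedge_{(n,\pi,S')\text{ requirement of }S}\exists^{\ge n}\pi.M^i_{S'}.$$

**Lemma 1.** *We have $M^i_S\in\mathrm{Th}(S)$, and $M^i_S\subseteq C$ for every $C\in\mathrm{Th}(S)$ of depth at most $i$. In particular, $M^{i+1}_S\subseteq M^i_S$.*

These shapes decide ordinary fitting existence. They also show that the commonalities of the examples always have a *recursive* description, as Baader [2] showed for $\mathcal{EL}$ with greatest fixpoints.

**Proposition 1.** *For every $F$, the following hold.*

1. *$\mathcal{ELI}^*(F)$ fitting existence is in ExpTime under WFS, STS and SUS.*
2. *Given $\mathcal G$, $\mathcal P$ and $\Sigma$, one can compute in exponential time a recursive catalogue with a fresh shape name $X_{\mathcal P}$ that has the following property. In every graph, a node satisfies all of $\mathrm{Th}(\mathcal P)$ iff some supported assignment puts it into $X_{\mathcal P}$.*

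MSF existence asks whether this recursion can be eliminated.

## 4 Deciding MSF Existence with Plain Counting and Closedness

Throughout this section, $F\subseteq\{\mathsf{cnt},\mathsf{closed}\}$. We first consider a graph without a catalogue. Following work on the boundedness of fixpoints [3,5], we reduce the problem to one about cost functions on trees.

We argue about containment directly and do not use the simulation criterion of [11, Sect. 5], which containment does not imply. For instance, $\exists r.\exists r^*.A$ and $\exists r^*.\exists r.A$ are equivalent, but only the first has a description tree with an $r$-edge at its root.

*Ranks.* The *rank* of a pointed graph $(\mathcal H,h)$ is the least $i$ with $h\not\models M^i_{\mathcal P}$, or $\infty$ if there is none. By Lemma 1, $\mathrm{Th}(\mathcal P)$ has a most specific member iff some $M^m_{\mathcal P}$ is contained in all $M^i_{\mathcal P}$. This holds iff the finite ranks are bounded.

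Fix a role name $t\notin\Sigma$. By a *tree* we mean a finite rooted graph whose $\Sigma$-edges form a tree when directions are ignored, whose class names are in $\Sigma$, and whose only other edges are $t$-loops.

**Lemma 2.** *Every finite rank of a pointed graph is the rank of a tree.*

**Definition 4.** A *refutation* of a tree with root $x_0$ is a set $W$ of pairs $(S,x)$, where $\emptyset\neq S\subseteq V$ and $x$ is a tree node, with $(\mathcal P,x_0)\in W$. Each pair $(S,x)\in W$ has one of two kinds of *reason*:

- an atom of $M^0_S$ that fails at $x$; or
- a requirement $(n,\pi,S')$ of $S$ and at most $n-1$ *excused* neighbours of $x$, such that $(S',y)\in W$ for every unexcused $y\in\pi(x)$.

In the second case we draw an arc from $(S,x)$ to each such $(S',y)$. The arcs must not form a cycle. The *height* of the refutation is the largest number of pairs on a directed path.

**Lemma 3.** *A tree with a refutation of height $j$ has rank at most $j$. A tree of finite rank $j$ has a refutation of height at most $j+1$.*

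**Theorem 3.** *For $F\subseteq\{\mathsf{cnt},\mathsf{closed}\}$, the existence of an $\mathcal{ELI}^*(F)$ MSF is decidable under WFS, STS and SUS. This remains true if $\exists\pi$ is also allowed for all $\pi$ in a finite set of path expressions given with the instance.*

*Proof.* Lemmas 1–3 and the fitting test of Proposition 1 need only finitely many paths, not simple ones. Hence both claims have the same proof.

We first decide whether the finite ranks are bounded. Encode a tree by recording at each node its class names, its $t$-loop if any, and the role that links it to its parent. A refutation is then described by a fixed number of node sets. For each $S$, these record the nodes $x$ with $(S,x)\in W$ and the atom or requirement chosen at $x$. An excused child is marked with $S$ at the child, and an excused parent is recorded at $x$. Since $y\in\pi(x)$ is MSO-definable, so are the arcs and their transitive closure. Thus an MSO sentence $\psi$ says that a refutation exists. By Lemma 3, it defines the trees of finite rank.

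Let $\varphi$ be the following cost MSO sentence: there is a refutation such that, for every $S$ and every node set $Y$, if $\{S\}\times Y$ is a chain in the transitive closure of the arcs, then $|Y|\le N$. In an acyclic graph, every chain lies on a directed path. Hence, by Lemma 3, the value $c$ of $\varphi$ on a tree of finite rank $j$ satisfies $c\le j+1$ and $j\le 2^{|V|}c$. By Lemma 2, the finite ranks are bounded iff $\varphi$ is bounded on the models of $\psi$. Theorem 2 decides this.

Now consider an arbitrary instance. Write $\mathrm{Th}_\alpha$ for $\mathrm{Th}(\mathcal P)$ in $\mathcal G^\alpha$. Call $\alpha\in\mathbb S(\mathcal G,\mathcal C)$ *good* if some member of $\mathrm{Th}_\alpha$ fails at all negative examples in $\mathcal G^\alpha$. We claim that an MSF exists iff there is a good $\alpha$ such that

- $\mathrm{Th}_\alpha$ has a most specific member, and
- every good $\beta$ satisfies $\mathrm{Th}_\beta\subseteq\mathrm{Th}_\alpha$, as sets of shapes.

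If both conditions hold, the most specific member of $\mathrm{Th}_\alpha$ is a fitting and is contained in every fitting. Conversely, let $C$ be an MSF that fits in $\mathcal G^\alpha$. Let $\beta$ be good, as witnessed by $D$, and let $D'\in\mathrm{Th}_\beta$. Then $D\wedge D'$ is a fitting, so $C\subseteq D'$ and $D'\in\mathrm{Th}_\alpha$. This gives the second condition, and the case $\beta=\alpha$ gives the first.

Goodness is a fitting test. The inclusion is also decided by fitting tests. It fails iff, in the disjoint union of $\mathcal G^\beta$ and $\mathcal G^\alpha$, some shape separates the first copy of $\mathcal P$ from one node of the second copy. ∎

## 5 Undecidability with Path Equality

Both undecidability proofs use the same fact: a partial cover of a simply connected complex closes up once it is deep enough. This is the principle behind Todd–Coxeter coset enumeration [21]. We need a version for relations.

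**Lemma 4.** *Let $K$ be a complex with trivial fundamental group, and let $v_0$ be a vertex. There is a number $m$ with the following property. Suppose we are given sets $Z^0_v\supseteq Z^1_v\supseteq\cdots$ for all vertices $v$, and relations $\rho_{vu}\subseteq Z^0_v\times Z^0_u$ for all $\{v,u\}\in K$, such that*

- **(L1)** *every element of $Z^{i+1}_v$ has a $\rho_{vu}$-successor in $Z^i_u$;*
- **(L2)** *$\rho_{uv}$ is the converse of $\rho_{vu}$;*
- **(L3)** *if $\{v,u,w\}\in K$, $(x,y)\in\rho_{vu}$ and $(y,z)\in\rho_{uw}$, then $(x,z)\in\rho_{vw}$.*

*Then for every $z\in Z^m_{v_0}$ there are elements $z_v\in Z^0_v$ with $z_{v_0}=z$ and $(z_v,z_u)\in\rho_{vu}$ for all $\{v,u\}\in K$.*

*The instance.* Simple paths have no concatenation, so we obtain (L3) from the star. Given a complex $K$, call a triple $\tau=(v,u,w)$ with $\{v,u,w\}\in K$ *admissible* unless $v=u\ne w$. The graph $\mathcal E_K$ has the vertices of $K$ as nodes, no class names, and the edges

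- $a_{vu}(v,u)$ for all $\{v,u\}\in K$;
- $b_\tau(v,u)$, $b_\tau(u,w)$, $c_\tau(v,v)$, $c_\tau(v,u)$ and $c_\tau(v,w)$ for all admissible $\tau=(v,u,w)$.

Let $\Sigma$ consist of these role names. The only example is a positive vertex $v_0$. The following atoms hold in $\mathcal E_K$:
$$\begin{aligned}
&\text{at }v: && \mathsf{eq}(a_{vu},a_{uv}^-),\quad \mathsf{eq}(a_{vu},b_\tau),\quad \mathsf{eq}(b_\tau^*,c_\tau);\\
&\text{at }u: && \mathsf{eq}(a_{uw},b_\tau);\\
&\text{at }w: && \mathsf{eq}(c_\tau^-,a_{vw}^-).
\end{aligned}\tag{1}$$
Let $I^0_v$ be the conjunction of *all* equality atoms with simple paths over $\Sigma$ that hold at $v$. Put
$$I^{i+1}_v=I^0_v\wedge\bigwedge_{\{v,u\}\in K}\exists a_{vu}.I^i_u .$$
Every $I^i_{v_0}$ is a fitting.

**Theorem 4.** *The existence of an $\mathcal{ELI}^*(\mathsf{eq})$ MSF is undecidable, even with one positive example, no negative examples and an empty catalogue. With two positive examples, the same holds for every language of conjunctive shapes that contains $\mathcal{ELI}^*(\mathsf{eq})$ and uses only simple paths.*

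*Proof.* By Theorem 1, it suffices to show that an MSF exists if $\pi_1(K)$ is trivial, and that none exists if $\pi_1(K)$ is infinite.

Suppose $\pi_1(K)$ is trivial. Take $m$ from Lemma 4, and let $h\models I^m_{v_0}$ in some graph $\mathcal H$. Let $Z^i_v$ be the set of nodes satisfying $I^i_v$, and let $\rho_{vu}$ consist of the $a_{vu}$-edges from $Z^0_v$ to $Z^0_u$. Then (L1) is immediate, and (L2) follows from the first atom in (1).

For (L3), let $\tau=(v,u,w)$ be admissible, with $(x,y)\in\rho_{vu}$ and $(y,z)\in\rho_{uw}$. The atoms in (1) give $b_\tau(x,y)$ and $b_\tau(y,z)$, then $c_\tau(x,z)$, and finally $a_{vw}(x,z)$. The remaining triples $(v,v,w)$ follow from $(w,v,v)$ by taking converses.

Lemma 4 yields a map $v\mapsto z_v$ with $z_{v_0}=h$ that preserves all $a$-edges and all equality atoms. By (1), it also preserves the $b$- and $c$-edges. By induction on shapes, $z_v$ satisfies every $\Sigma$-shape of $\mathcal{ELI}^*(\mathsf{eq})$ that holds at $v$. Thus $h$ satisfies every fitting, and $I^m_{v_0}$ is an MSF.

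Suppose $\pi_1(K)$ is infinite. Lift all edges of $\mathcal E_K$ to $\tilde K$, obtaining an infinite graph $\tilde{\mathcal E}$. The edges of $\mathcal E_K$ with a given role name lie within one simplex, and the lifts of that simplex are pairwise disjoint. So for a node $x$ above $v$ and a simple path $\pi$, the set $\pi(x)$ contains only $x$ and neighbours of $x$, and it projects bijectively onto $\pi(v)$. The projection is injective on $x$ and its neighbours. Hence $x$ and $v$ satisfy the same equality atoms, and therefore the same $\mathcal{ELI}^*(\mathsf{eq})$ shapes.

Let $C$ be a fitting of depth $d$, and let $x_0$ lie above $v_0$. Let $\mathcal H$ be the finite subgraph of $\tilde{\mathcal E}$ induced by the ball of radius $d+1$ around $x_0$. Within radius $d$, all sets $\pi(x)$ are unchanged, so $x_0\models C$ in $\mathcal H$. However, $I^i_{v_0}$ holds at $x_0$ only in subgraphs that contain the ball of radius $i$. Since $\tilde K$ is infinite, $\mathcal H$ does not contain the ball of radius $d+2$. Thus $C\not\subseteq I^{d+2}_{v_0}$, and no fitting is an MSF.

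For the second claim, add a disjoint positive example: one node with a loop for every role name in $\Sigma$ and for one role name outside $\Sigma$. It satisfies all $\Sigma$-shapes of $\mathcal{ELI}^*(\mathsf{eq})$. Every subshape of a conjunctive fitting must hold somewhere in the component of *each* positive example. This excludes $\mathsf{test}$, $\mathsf{closed}$, $\mathsf{disj}$ and $\exists^{\ge n}$ with $n\ge2$. So the fittings are exactly the same as before. ∎

## 6 Undecidability with Counting over Paths

Equality atoms close cycles directly. Counting does not: a shape that uses only lower bounds remains true when the graph is unfolded. We therefore describe the failure of a cycle to close by a *defect*, and arrange that graphs with a defect satisfy all fittings. Fix a complex $K$.

*The cell graph.* A *face* is a set consisting either of two distinct edges of $K$ with a common vertex, or of the three edges of a triangle. The *cell graph* of $K$ has as nodes the vertices, edges and faces, and one further node $o$. Its $r$-edges are
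$$f\to e\quad(e\in f),\qquad e\to v\quad(v\in e),\qquad e\to o,$$
for faces $f$, edges $e$ and vertices $v$. Each node $x$ carries its own class name $A_x$. We put $n_x=|r^*(x)|$, so $n_x\le 8$. The node $o$ keeps all cells within a bounded distance, like a spy point in hybrid logic [4].

*Defects.* The following shapes are *defects*, where $x$ and $y$ range over the nodes of the cell graph.

- **(D1)** $A_x\wedge A_y$, for $x\ne y$.
- **(D2)** $A_x\wedge\exists^{\ge n_x+1}r^*.\top$.
- **(D3)** For $x\ne o$: the shape $A_x\wedge\exists^{\ge2}r^-.A_y$ if $y\to x$, and $A_x\wedge\exists r^-.A_y$ otherwise.

Let $\mathit{Bad}_1,\dots,\mathit{Bad}_k$ list the shapes $\exists R_1\cdots\exists R_j.D$ with $0\le j\le4$, all $R_i\in\{r,r^-\}$, and $D$ a defect. Some $\mathit{Bad}_i$ holds at a node iff there is a defect within distance four of it. Here distance is measured along $r$-edges in either direction.

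*The token.* We need one shape that every $\mathit{Bad}_i$ can trigger, although we have no disjunction. The following gadget is in the spirit of Miklau and Suciu's encoding of unions of tree patterns [14]. With new role names $s,t_1,\dots,t_k$, let
$$U_j=\exists t_j.\exists t_j^-.\exists s^-.\mathit{Bad}_j,\qquad
T=\exists s.\bigwedge_{j}U_j,\qquad
B=\bigwedge_i\exists s.\Big(\exists t_i.\top\wedge\bigwedge_{j\ne i}U_j\Big).$$
We call $T$ the *token*. For every $i$,
$$B\wedge\mathit{Bad}_i\subseteq T.\tag{2}$$
Indeed, the $i$-th witness for $B$ lacks at most $U_i$. It satisfies $U_i$ by following its $t_i$-edge, coming back, and returning along the $s$-edge.

*Shapes that build the cover.* For nodes $x$ of the cell graph, edges $e$ and vertices $v$, define
$$\begin{aligned}
D_x&=A_x\wedge\bigwedge_{x\to y}\exists r.D_y, &
Y_e&=D_e\wedge\bigwedge_{f\ni e}\exists r^-.D_f,\\
X^0_v&=T\wedge\bigwedge_{e\ni v}\exists r^-.Y_e, &
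X^{i+1}_v&=T\wedge\bigwedge_{\text{edges }e=\{v,u\}}\exists r^-.\big(Y_e\wedge\exists r.X^i_u\big),
\end{aligned}$$
$$C_i=A_o\wedge B\wedge\bigwedge_e\exists r^-.\Big(Y_e\wedge\bigwedge_{v\in e}\exists r.X^i_v\Big).$$
All these shapes are in $\mathcal{ELI}^*(\mathsf{cnt}^*)$, and $X^{i+1}_v\subseteq X^i_v$. The shape $X^i_v$ asks for the token but not for the class $A_v$. So if the spy point has the token, it can stand in for every vertex.

**Definition 5.** A pointed graph $(\mathcal H,h)$ is *certified* if $h\models A_o\wedge B$ and there are nodes $z_v\models T$ for all vertices $v$ and nodes $y_e\models Y_e$ for all edges $e$, not necessarily distinct, with $r(y_e,h)$ and $r(y_e,z_v)$ whenever $v\in e$.

In a certified graph, induction on $i$ gives $z_v\models X^i_v$. Hence $h\models C_i$ for all $i$.

The only starred subshapes of $B$, $T$ and $Y_e$ have the form $\exists^{\ge n}r^*.\top$. Such a shape is witnessed by the first $n$ nodes of a breadth-first search. We can therefore compute a number $N_K$ such that every certified graph has a certified subgraph with the same distinguished node and at most $N_K$ nodes.

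*The instance.* Let $\Sigma$ consist of the names $A_x$, $r$, $s$ and $t_j$. The instance $\mathcal F_K$ has signature $\Sigma$, no negative examples and no catalogue. Its graph is the disjoint union of the following pointed graphs, whose distinguished nodes are the positive examples.

- **(E1)** One copy of every certified graph over $\Sigma$ with at most $N_K$ nodes.
- **(E2)** A graph $\Omega$ with nine nodes, each carrying all class names of $\Sigma$. Every ordered pair of nodes, equal or not, is joined by all role names of $\Sigma$ and by one role name outside $\Sigma$.
- **(E3)** A graph on $\mathbb Z/(2l+11)$, where $r_1,\dots,r_l$ list the role names of $\Sigma$. Every node carries all class names of $\Sigma$, and $r_j(x,y)$ holds iff $y\notin\{x,x+j\}$.

In (E2) and (E3) any node may be distinguished. In both graphs, every node has at least nine $R$-successors for every role $R$ over $\Sigma$, and so satisfies $A_o$, $B$, $T$ and all $Y_e$. Both graphs are thus certified, with $z_v=h$. Their purpose is to rule out the other features of SHACL.

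A *counting shape* is a conjunctive shape whose only atoms are $\top$ and class names. Its paths are arbitrary. A counting shape that holds in a subgraph also holds in the whole graph.

**Lemma 5.** *Every $C_i$ is a fitting for $\mathcal F_K$. Every $\mathrm{SHACL}^\wedge$ fitting for $\mathcal F_K$ is equivalent to a counting shape and holds in every certified pointed graph.*

*Proof.* All positive examples are certified, which gives the first claim.

Let $C$ be a fitting. Each of its atoms must hold at some node of each example. No atom $\mathsf{test}(c)$ does, because the examples are disjoint. No atom $\mathsf{closed}(Q)$ or $\mathsf{disj}(\pi,R)$ over $\Sigma$ holds anywhere in $\Omega$.

Suppose $\mathsf{eq}(\pi,R)$ holds at a node $x$ of (E3). The set $R(x)$ omits exactly two nodes: $x$ and one node $x\pm j$. The second node is different for each of the $2l$ roles. Hence both the empty word and every role other than $R$ lead from $x$ to a node outside $R(x)$. Every word of length at least two leads to all nodes. So $L(\pi)=\{R\}$, and the atom is equivalent to $\top$.

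Thus $C$ is equivalent to a counting shape. A certified graph has an example from (E1) as a subgraph, up to isomorphism, and therefore satisfies $C$. ∎

**Lemma 6.** *If $\pi_1(K)$ is trivial, there is an $m$ such that every pointed graph satisfying $C_m$ is certified.*

*Proof.* Fix a vertex $v_0$ and take $m$ from Lemma 4. Let $h\models C_m$ in $\mathcal H$. If $h\models T$, take $z_v=h$ for all $v$, and take for $y_e$ the $r$-predecessors of $h$ that $C_m$ provides.

Assume now that $h\not\models T$. By (2), no node within distance four of $h$ satisfies a defect.

*Claim 1.* Let $y\models D_x$ be within distance two of $h$. Then $r^*(y)$ consists of pairwise distinct nodes $y[x']$, one for each $x'\in r^*(x)$, and $y[x']$ is its only node in class $A_{x'}$. Moreover, $x'\to x''$ implies $r(y[x'],y[x''])$.

The witnesses for $D_x$ lie within distance four of $h$, and they include a node of class $A_{x'}$ for each $x'\in r^*(x)$. Choose one for each $x'$. These $n_x$ nodes are distinct by (D1), and they exhaust $r^*(y)$ by (D2). By (D1) again, all witnesses for the same $x'$ coincide. The shape $D_x$ then supplies the stated edges.

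For an edge $e$, call $y$ an *$e$-node* if $y\models Y_e$ and $r(y,h)$. In that case $y[o]=h$. For $v\in e$, we call $y[v]$ a *$v$-node*. All these nodes are within distance two of $h$.

*Claim 2.* Let $z$ be a $v$-node and $e'\ni v$ an edge. Every $r$-predecessor $y'\models Y_{e'}$ of $z$ is an $e'$-node.

Write $z=y[v]$ for an $e$-node $y$. By (D3), $z$ has only one $r$-predecessor in class $A_{e'}$. If $e=e'$, this gives $y'=y$. Otherwise $f=\{e,e'\}$ is a face, and $y$ has an $r$-predecessor $g\models D_f$. By Claim 1, $g[v]=z$ and $g[o]=h$, and $g[e']$ has $r$-edges to both. Hence $y'=g[e']$, and so $r(y',h)$.

*Claim 3.* Let $y$ be an $e$-node with $e=\{v,u\}$. If an $r$-successor $z'$ of $y$ satisfies $X^0_u$, then $z'=y[u]$.

By Claim 1, $z'$ is one of $y$, $h$, $y[v]$ and $y[u]$. It is not $h$, because $z'\models T$. The vertex $u$ lies on another edge $e'$, and $v\notin e'$. Since $z'\models X^0_u$, it has an $r$-predecessor in class $A_{e'}$. By (D3), neither $y$ nor $y[v]$ has one.

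We can now apply Lemma 4. Let $Z^i_v$ be the set of $v$-nodes that satisfy $X^i_v$, and let $\rho_{vv}$ be the identity on $Z^0_v$. For an edge $e=\{v,u\}$, let $\rho_{vu}$ consist of the pairs $(y[v],y[u])\in Z^0_v\times Z^0_u$ with $y$ an $e$-node. Then (L2) is clear, and so is (L1) for $u=v$. For $u\ne v$, a node $z\in Z^{i+1}_v$ has an $r$-predecessor $y\models Y_e$ with an $r$-successor $z'\models X^i_u$. By Claim 2, $y$ is an $e$-node. By Claims 1 and 3, $z=y[v]$ and $z'=y[u]$. This proves (L1).

Condition (L3) is trivial if $v=u$ or $u=w$. Otherwise, let $y$ witness $(z,z')\in\rho_{vu}$ and let $y'$ witness $(z',z'')\in\rho_{uw}$.

- If $w=v$, then $y=y'$ by (D3) at $z'$. Hence $z=z''$.
- If $w\ne v$, let $f$ be the face of the triangle $\{v,u,w\}$, and let $g\models D_f$ be an $r$-predecessor of $y$. Then $g[v]=z$ and $g[u]=z'$. By (D3) at $z'$, we have $y'=g[\{u,w\}]$, so $z''=g[w]$. As $z\models X^0_v$, it has an $r$-predecessor $y''\models Y_{\{v,w\}}$. This is a $\{v,w\}$-node by Claim 2, and it equals $g[\{v,w\}]$ by (D3) at $z$. So $y''$ witnesses $(z,z'')\in\rho_{vw}$.

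Finally, $Z^m_{v_0}\ne\emptyset$ by $h\models C_m$ and Claim 3. Lemma 4 gives nodes $z_v$. Together with the $e$-nodes that witness $(z_v,z_u)\in\rho_{vu}$, they show that $(\mathcal H,h)$ is certified. ∎

**Lemma 7.** *If $\pi_1(K)$ is infinite, then for every $\mathrm{SHACL}^\wedge$ fitting $C$ for $\mathcal F_K$ there is an $i$ with $C\not\subseteq C_i$.*

*Proof.* For $J\in\{K,\tilde K\}$ we build a graph $\mathcal G_J$. Start from the cell graph of $J$. For $J=\tilde K$, this graph is infinite and still has a single node $o$, and each cell carries the class name of its projection. Add a disjoint copy of $\Omega$ with a chosen node $q$, new nodes $b_1,\dots,b_k$, and the edges
$$s(v,q)\ \text{ for all vertices }v,\qquad s(o,b_i),\qquad t_i(b_i,b_i),\qquad t_j(b_i,q)\ \text{ for }j\ne i.$$
The node $q$ satisfies every $\mathit{Bad}_j$ and every $U_j$. So all vertices satisfy $T$, and $o$ satisfies $B$. Hence $(\mathcal G_K,o)$ is certified, with $z_v=v$ and $y_e=e$. By Lemma 5, we may take $C$ to be a counting shape, and $o\models C$ in $\mathcal G_K$.

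The projection $\mathcal G_{\tilde K}\to\mathcal G_K$ preserves labels. For every role $R$ and node $x$, each $R$-successor of the image of $x$ is the image of an $R$-successor of $x$. Therefore paths lift, and paths with distinct endpoints lift to paths with distinct endpoints. By induction, a node satisfies every counting shape that its image satisfies. So $o\models C$ in $\mathcal G_{\tilde K}$. Keeping only the witnesses and the paths to them gives a finite subgraph $\mathcal H$ in which $o\models C$.

No cell of $\tilde K$ satisfies a defect. Indeed, the projection is bijective on the $r^*$-successors of each cell, and on the $r$-predecessors of each cell other than $o$. No $r$-edge enters or leaves the cell graph, so $o$ satisfies no $\mathit{Bad}_i$. From $b_i$, the path $t_i\,t_i^-\,s^-$ leads only to $o$. Hence $b_i\not\models U_i$ for all $i$. It follows that $o\not\models T$ in $\mathcal G_{\tilde K}$, and so also in $\mathcal H$.

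Suppose an $r$-successor $z$ of an edge of $\tilde K$ satisfies $X^j_v$ in $\mathcal H$. Then $z\ne o$, so $z$ is a vertex of $\tilde K$. It has $r$-predecessors in class $A_e$ for two distinct edges $e\ni v$, so it lies above $v$. The witness for each conjunct $\exists r^-.(Y_e\wedge\cdots)$ must be the unique lift of $e$ at $z$. By induction on $j$, the graph $\mathcal H$ contains the ball of radius $j$ around $z$ in $\tilde K$. This ball has more than $j$ vertices, because $\tilde K$ is infinite and connected. Thus $o\not\models C_i$ in $\mathcal H$ once $i$ is at least the number of nodes of $\mathcal H$. ∎

**Theorem 5.** *Let $\mathcal L$ be any language with $\mathcal{ELI}^*(\mathsf{cnt}^*)\subseteq\mathcal L\subseteq\mathrm{SHACL}^\wedge$. The existence of an $\mathcal L$ MSF is undecidable, even without negative examples and with an empty catalogue.*

*Proof.* The instance $\mathcal F_K$ is computable from $K$, and all $C_i$ are $\mathcal L$ fittings. If $\pi_1(K)$ is trivial, Lemmas 5 and 6 show that some $C_m$ is contained in every fitting, so it is an MSF. If $\pi_1(K)$ is infinite, Lemma 7 shows that there is no MSF. The claim follows from Theorem 1. ∎

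The proof uses little counting. Beyond $\mathcal{ELI}$, the shapes $C_i$ contain only $\exists^{\ge2}r^-.A$ and $\exists^{\ge n}r^*.\top$ with $n\le9$, for one role name $r$. Theorems 3–5 together give the classification.

**Theorem 6.** *Let $F\subseteq\{\mathsf{cnt},\mathsf{cnt}^*,\mathsf{eq},\mathsf{closed}\}$. Under each of WFS, STS and SUS, the existence of an $\mathcal{ELI}^*(F)$ MSF is decidable iff $F\subseteq\{\mathsf{cnt},\mathsf{closed}\}$.*

**Corollary 1.** *For the languages in Theorems 4 and 5, no computable function of the instance bounds the size of a smallest MSF whenever one exists.*

*Proof.* Suppose there is such a bound for a language in Theorem 5. Given $n$, list the finitely many conjunctive fittings for $\mathcal F_{K_n}$ within the bound. For each such $C$, search for an $i$ and a finite pointed graph that satisfies $C$ but not $C_i$. If $\pi_1(K_n)$ is infinite, all searches succeed by Lemma 7. If it is trivial, the list contains an MSF, for which the search never succeeds. So the set in Theorem 1 has a recursively enumerable complement, a contradiction. For Theorem 4, use fittings with simple paths and the shapes $I^i_{v_0}$. ∎

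## 7 Conclusions and Future Work

We have determined which of the four features proposed in [11] can be added to $\mathcal{ELI}^*$ while keeping MSF existence decidable. Plain counting and closedness can be added. Counting over paths and path equality cannot, and the problem is undecidable for conjunctive SHACL as a whole. The undecidable instances have no catalogue, so the choice of recursive semantics does not affect this.

Allowing recursion in the learner's *output* avoids the obstacle. For every $\mathcal{ELI}^*(F)$, Proposition 1 describes the commonalities of the examples by a recursive catalogue of exponential size. With counting over paths or path equality, Corollary 1 shows that an equivalent non-recursive shape in the same language admits no computable size bound, even when it exists.

Several questions remain. The procedure of Theorem 3 passes through cost MSO, and we have not determined the exact complexity of the decidable cases. We do not know whether $\mathcal{ELI}^*(\mathsf{cnt}^*)$ remains undecidable for a bounded number of positive examples. Our classification also leaves open the extension of $\mathcal{ELI}^*$ by disjointness, and its extension by all regular path expressions without counting over them.

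## References

1. Andresel, M., Corman, J., Ortiz, M., Reutter, J.L., Savković, O., Šimkus, M.: Stable model semantics for recursive SHACL. WWW (2020)
2. Baader, F.: Least common subsumers and most specific concepts in a description logic with existential restrictions and terminological cycles. IJCAI (2003)
3. Benedikt, M., ten Cate, B., Colcombet, T., Vanden Boom, M.: The complexity of boundedness for guarded logics. LICS (2015)
4. Blackburn, P., Seligman, J.: Hybrid languages. J. Logic, Language and Information 4 (1995)
5. Blumensath, A., Otto, M., Weyer, M.: Decidability results for the boundedness problem. Logical Methods in Computer Science 10(3) (2014)
6. ten Cate, B., Dalmau, V., Funk, M., Lutz, C.: Extremal fitting problems for conjunctive queries. PODS (2023)
7. Colcombet, T., Löding, C.: Regular cost functions over finite trees. LICS, 70–79 (2010)
8. Corman, J., Reutter, J.L., Savković, O.: Semantics and validation of recursive SHACL. ISWC (2018)
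9. Funk, M., Jung, J.C., Lutz, C., Pulcini, H., Wolter, F.: Learning description logic concepts: When can positive and negative examples be separated? IJCAI (2019)
10. Funk, M., Jung, J.C., Voellmer, T.: Bounded fitting for expressive description logics. arXiv:2605.07452 (2026)
11. Gortworst, B., Okulmus, C., Ortiz, M., Turhan, A.-Y.: Shapes from examples: Foundations of shape learning in recursive SHACL. arXiv:2607.27934 (2026)
12. Jung, J.C., Lutz, C., Wolter, F.: Least general generalizations in description logic: Verification and existence. AAAI (2020)
13. Kazakov, Y., Sattler, U., Zolin, E.: How many legs do I have? Non-simple roles in number restrictions revisited. LPAR (2007)
14. Miklau, G., Suciu, D.: Containment and equivalence for a fragment of XPath. J. ACM 51(1) (2004)
15. Miller III, C.F.: Decision problems for groups: survey and reflections. In: Algorithms and Classification in Combinatorial Group Theory. Springer (1992)
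16. Okulmus, C., Šimkus, M.: SHACL validation under the well-founded semantics. KR (2024)
17. Pareti, P., Konstantinidis, G., Mogavero, F., Norman, T.J.: SHACL satisfiability and containment. ISWC (2020)
18. Rabin, M.O.: Recursive unsolvability of group theoretic problems. Annals of Mathematics 67 (1958)
19. Schmidt-Schauß, M.: Subsumption in KL-ONE is undecidable. KR (1989)
20. Spanier, E.H.: Algebraic Topology. McGraw-Hill (1966)
21. Todd, J.A., Coxeter, H.S.M.: A practical method for enumerating cosets of a finite abstract group. Proc. Edinburgh Math. Soc. 5 (1936)

## A Proofs for Section 3

*Proof of Lemma 1.* The first claim follows by induction on $i$. For the second, we use induction on $C$. Every atom in $\mathrm{Th}(S)$ is a conjunct of $M^i_S$, and conjunctions are immediate. Let $C=\exists^{\ge n}\pi.D$, and let $S'$ be the set of nodes of $\mathcal G$ that satisfy $D$. Then $(n,\pi,S')$ is a requirement of $S$. By induction $M^{i-1}_{S'}\subseteq D$, so $M^i_S\subseteq C$. ∎

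*Proof of Proposition 1.* (1) Consider each $\mathcal G^\alpha$ in turn. By Lemma 1, it admits a fitting iff some $M^i_{\mathcal P}$ fails at all negative examples. The extensions of all $M^{i+1}_S$ in $\mathcal G^\alpha$ are determined by those of the $M^i_S$, and can be computed from them in exponential time. The extensions decrease with $i$, so they stabilise within $|V|\cdot2^{|V|}$ steps. It remains to inspect the final extension of $M^i_{\mathcal P}$.

(2) For each non-empty $S\subseteq V$, declare
$$X_S:=M^0_S\wedge\bigwedge_{(n,\pi,S')\text{ requirement of }S}\exists^{\ge n}\pi.X_{S'} .$$
This system is monotone. On a finite graph, its greatest solution assigns to $X_S$ the nodes that satisfy all $M^i_S$. That solution is a supported assignment and contains every other one. Now apply Lemma 1. ∎

## B Proofs for Section 4

*Proof of Lemma 2.* Let $(\mathcal H,h)$ have finite rank $i$. Let $\mathcal U$ be the possibly infinite tree of walks from $h$ that use $\Sigma$-edges in either direction and never immediately reverse the previous step. A walk inherits the class names in $\Sigma$ of its endpoint. It has a $t$-loop iff its endpoint has an outgoing edge outside $\Sigma$. For every role $R$ over $\Sigma$, the $R$-successors of a walk correspond bijectively to those of its endpoint. Hence the two satisfy the same atoms, the same plain counting restrictions and the same shapes $\exists\pi.C$. So $\mathcal U$ has rank $i$ at its root.

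Choose a finite subtree $\mathcal T_0$ containing the root. If $i>0$, let it also contain a set of witnesses for $M^{i-1}_{\mathcal P}$ and the paths leading to them. Obtain $\mathcal T$ by adding all neighbours of $\mathcal T_0$ in $\mathcal U$, and giving each added node a $t$-loop. This tree is finite.

Nodes of $\mathcal T_0$ satisfy the same atoms in $\mathcal T$ as in $\mathcal U$. So if $i>0$, the root still satisfies $M^{i-1}_{\mathcal P}$. The added nodes satisfy no closedness atom over $\Sigma$. By induction, every $\Sigma$-shape of the language that holds at a node of $\mathcal T$ also holds there in $\mathcal U$. So $M^i_{\mathcal P}$ still fails at the root, and $\mathcal T$ has rank $i$. ∎

*Proof of Lemma 3.* Suppose every directed path from $(S,x)\in W$ has at most $j$ pairs. We show $x\not\models M^j_S$ by induction on $j$. This is clear if the reason is an atom. If it is a requirement $(n,\pi,S')$, then every unexcused $y\in\pi(x)$ fails $M^{j-1}_{S'}$ by induction; for $j=1$ there is no such $y$. So at most $n-1$ nodes of $\pi(x)$ satisfy $M^{j-1}_{S'}$, and $x\not\models M^j_S$.

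Conversely, let the tree have rank $j$. Let $W$ contain all pairs $(S,x)$ with $x\not\models M^j_S$. The *index* of such a pair is the least $i$ with $x\not\models M^i_S$. For index $0$, choose a failing atom. For index $i>0$, choose a failing conjunct $\exists^{\ge n}\pi.M^{i-1}_{S'}$ and excuse the nodes of $\pi(x)$ that satisfy $M^{i-1}_{S'}$. There are at most $n-1$ of them. They are neighbours of $x$, since $\pi$ is a role whenever $n>1$. Indices strictly decrease along arcs, so there is no cycle and the height is at most $j+1$. ∎

## C Proofs for Section 5

*Proof of Lemma 4.* A *walk* is a sequence $v_0v_1\cdots v_n$ of length $n\ge1$ that starts at $v_0$ and has $\{v_j,v_{j+1}\}\in K$ for all $j$. A *move* replaces a factor $vuw$ by $vw$, or conversely, where $\{v,u,w\}\in K$. Since $\pi_1(K)$ is trivial, any two walks with the same endpoint are connected by moves. This is the edge-path description of the fundamental group [20, Sect. 3.6].

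Choose a walk $p_v$ to each vertex $v$, with $p_{v_0}=v_0v_0$. For every pair $(v,u)$ with $\{v,u\}\in K$, choose a sequence of moves from $p_vu$ to $p_u$. Let $m$ be the greatest length of a walk in these finitely many sequences.

Fix $z\in Z^m_{v_0}$. A *lift* of $v_0\cdots v_n$ is a sequence $x_0,\dots,x_n$ with $x_0=z$ and $(x_j,x_{j+1})\in\rho_{v_jv_{j+1}}$ for all $j$. By (L1), every walk of length $n\le m$ has a lift that ends in $Z^{m-n}_{v_n}$. For elements associated with the same vertex $v$, write $x\approx y$ if $(x,y)\in\rho_{vv}$. This relation is symmetric by (L2) and transitive by (L3). With (L1), this gives $z\approx z$.

Any two lifts $(x_j)$ and $(x'_j)$ of the same walk have $\approx$-related endpoints. Indeed, suppose $x_j\approx x'_j$. Then $(x_j,x'_{j+1})\in\rho_{v_jv_{j+1}}$ by (L3), and hence $x_{j+1}\approx x'_{j+1}$ by (L2) and (L3).

If a move shortens a walk, then by (L3) it turns any lift of the longer walk into a lift of the shorter one with the same endpoint. All walks in the chosen sequences have lifts. So every lift of $p_vu$ and every lift of $p_u$ have $\approx$-related endpoints.

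Each $p_v$ has length less than $m$. Let $z_v\in Z^1_v$ be the endpoint of a lift of $p_v$, using the lift $z,z$ for $v=v_0$. Let $\{v,u\}\in K$. By (L1), $z_v$ has a $\rho_{vu}$-successor $x$. This $x$ ends a lift of $p_vu$, so $x\approx z_u$. By (L3), $(z_v,z_u)\in\rho_{vu}$. ∎
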